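# The solutions reached by the Ricardo-Lemke algorithm: doubly exponential runs and EXPSPACE-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ricardo-Lemke algorithm follows a solution of a block linear complementarity problem while the demand vector describes a freely chosen curve in a domain $\mathcal D$. Bidard asked which solutions can be reached in that way. We construct problems of order $O(\nu)$ with exactly three solutions at a given point. One curve finds all three, but every admissible curve in $\mathcal D$ needs at least $2^{2^\nu}$ pivots to find the second or the third. A doubly exponential number of pivots always suffices, and deciding whether a given solution can be reached is EXPSPACE-complete. The results hold under Bidard's nondegeneracy hypotheses. The matrices of the examples meet these hypotheses but are not generic.

**Keywords.** Linear complementarity, lower bound, parametric Lemke algorithm, reachability

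**JEL classification.** C61, C62, C63

## 1 Introduction

The parametric Lemke algorithm carries a known solution of a linear complementarity problem along a curve in the space of right-hand sides. Bidard (2012) studied it for the problems which define a Ricardian long-term equilibrium. He showed that, degeneracies apart, it works along any curve in a convex domain $\mathcal D$, and that a closed curve yields an odd number of solutions. He left open the problem of separating the solutions which some curve reaches from the others.

One might expect that a solution which can be reached at all can be reached without using the same technique many times. The number of pivots would then be simply exponential, and a search in a graph of techniques would settle the question in polynomial space. Both expectations are wrong, because of the U-turns. After a U-turn the algorithm travels along the same piece of curve with other techniques. It can be forced to scan that piece exponentially many times, and to check a different property of it at each scan. The curve then has to contain the record of a computation with an exponentially large memory.

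We obtain three results under Bidard's nondegeneracy hypotheses, for curves in $\mathcal D$ and a target in general position. The best curve to a reachable solution may need a doubly exponential number of pivots (Theorem 1). It never needs more (Theorem 2). Reachability is EXPSPACE-complete, even when there are three solutions and all of them are known (Theorem 3). Hence, without any complexity assumption, no criterion computable in polynomial space answers Bidard's question in general. The lower bounds use matrices for which many changes of technique occur on the same hyperplane. The hypotheses allow this, but we claim no such bound for generic matrices.

Section 2 recalls the algorithm. Section 3 embeds a system of piecewise linear equations in a corn economy, and Section 4 associates such a system with a puzzle. Section 5 shows that a successful curve must solve the puzzle, and conversely. The theorems are proved in Section 6 and compared with earlier work in Section 7.

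*Notations:* $x\gg0$ means that all components of $x$ are positive, and $x>0$ that $x$ is nonnegative and nonzero. We write $x\ge0\ [y]$ when $x\ge0$, $y\ge0$ and $x^Ty=0$. Distances are taken in the maximum norm. EXPSPACE is the class of decision problems solvable in space $2^{\mathrm{poly}(L)}$ on inputs of length $L$, and hardness refers to polynomial-time reductions.

## 2 Curves and runs

Let $A$ and $B$ be $m\times n$ matrices and $l\in\mathbb R^m$. For $q\in\mathbb R^n$, a *solution* consists of activity levels $y\in\mathbb R^m$ and prices $p\in\mathbb R^n$ such that

$$A^Ty+q\ge0\ \ [p],\qquad Bp+l\ge0\ \ [y].$$

Bidard writes $q_1,q_2,z_1,z_2$ for $q,l,p,y$. Let $\omega=A^Ty+q$ be the vector of surpluses and set

$$\bar A=\begin{bmatrix}A\\-I_n\end{bmatrix},\quad \bar B=\begin{bmatrix}B\\I_n\end{bmatrix},\quad \bar y=\binom y\omega,\quad \bar l=\binom l0 .$$

The problem becomes

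$$q=-\bar A^T\bar y,\qquad \bar Bp+\bar l\ge0\ \ [\bar y].\tag{1}$$

A row is *tight* if its component of $\bar Bp+\bar l$ vanishes. Bidard's domain is

$$\mathcal D=\{q:\ q\gg B^Ty\text{ for some }y>0\}.$$

The data $(A,B,l)$ are called *regular* if $l\gg0$ and:

- (H$_1$) $A+B\ge0$.
- (H$_2$) At any solution with $q\in\mathcal D$, at most $n$ rows are tight. When $n$ rows are tight, they are independent both in $\bar A$ and in $\bar B$.

Such a set of $n$ rows is a *technique*. There are at most $2^{m+n}$ techniques, and each of them supports a solution on the cone generated by its rows in $-\bar A$. A *wall* is a cone generated by $n-1$ rows of $-\bar A$. Off the walls, a solution has exactly $n$ positive components in $\bar y$ and is identified with its technique. A vector is *in general position* if it lies on no hyperplane spanned by rows of $\bar A$.

A continuous curve $q:[0,1]\to\mathcal D$ with $q(0)\gg0$ is *admissible* if:

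- (H$_3$) It meets no cone generated by $n-2$ rows of $-\bar A$. It meets the walls for finitely many values of $t$, all in $]0,1[$, and then passes from one side to the other of each wall it meets.

This is Bidard's third hypothesis, with the sign dictated by (1) and with the crossing made explicit.

We use the following facts (Bidard, 2012, Sections 2 to 4). For regular data, the only solution at $q\gg0$ is $y=0$, $p=0$. Along an admissible curve, the pairs $(t,\bar y)$ given by the solutions form finitely many disjoint loops and arcs, and the ends of the arcs lie at $t=0$ or $t=1$. Where $\bar y$ has only $n-1$ positive components, the supporting prices form a bounded edge of the price polyhedron. The techniques at the two ends of that edge are then exchanged. This is a *pivot*, and it may reverse the motion of $t$.

The *run* of the Ricardo-Lemke algorithm is the arc which starts at $t=0$. It ends at $t=1$. The run *finds* a solution at $q_*$ if it passes through that solution for some $t$ with $q(t)=q_*$.

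A convex cone meets a segment in an interval. Therefore a run along a polygonal curve makes at most $2^{m+n}$ pivots per segment.

## 3 A corn economy

The curve may move every coordinate of $q$, so it could interfere with every equation of a construction. We first build an economy in which that interference is uniformly small.

A *network* of order $k$ consists of a number $\varepsilon>0$ and affine functions $\varphi_1,\dots,\varphi_k$ of $(h,z)\in\mathbb R\times\mathbb R^k$, with $\varphi_j(0,0)\le0$. For $u=(u_0,\dots,u_k)\gg0$ with $\sum u_j\le1$, put

$$h=1-\sum_{j=0}^ku_j,\qquad \eta_j=\varepsilon(2-u_j)\in\ ]\varepsilon,2\varepsilon[ .$$

A *state* at $u$ is a vector $z$ such that

$$w_j:=z_j-\varphi_j(h,z)+\eta_j\ge0\ \ [z_j]\qquad(j=1,\dots,k),\tag{2}$$

that is, $z_j=\max(0,\varphi_j(h,z)-\eta_j)$. We assume:

- (N$_1$) When $h=0$, the only state is $z=0$.
- (N$_2$) There is a number $R$ such that $h+\sum(z_j+w_j)<R$ for all $u$ and all states.
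- (N$_3$) For every state and every set $T$ with $\{j:z_j>0\}\subseteq T\subseteq\{j:w_j=0\}$, the principal submatrix of $I_k-\partial\varphi/\partial z$ on $T$ is nonsingular.

Let $c_j=2-\varphi_j(0,0)/\varepsilon\ge2$, and increase $R$ so that $R>\varepsilon\sum c_j$.

The economy has $n=k+2$ goods: corn, and resources numbered $0,\dots,k$. We write $q=(-d,v)$, where $d$ is the demand for corn and $v$ the vector of endowments. There are $m=2k+3$ methods, each with a net output of one unit of corn. Their activity levels are written $y_0$, $y_\infty$, $h/R$, $w_j/R$ and $z_j/R$. Let

$$Y=y_0+\frac1R\Big(h+\sum_j(w_j+z_j)\Big),$$

and let $\hat\varphi_j(Y,h,z)$ be the linear form which equals $\varphi_j(h,z)$ for $Y=1$. Matrix $A$ is defined by the net uses of the resources:

$$U_j=2Y+\frac{z_j-w_j-\hat\varphi_j(Y,h,z)}{\varepsilon}\quad(j\ge1),\qquad U_0=Y-h-\sum_{j\ge1}U_j.\tag{3}$$

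The surplus of resource $j$ is $\omega_j=v_j-U_j$. Method $\infty$ uses no resource.

Let $\pi$ be the price of corn and $\rho_0,\dots,\rho_k$ the rents. Matrix $B$ and vector $l$ are defined by the components of $Bp+l$, indexed by the methods:

$$\begin{aligned}
s_0&=1+\Lambda\textstyle\sum_{j\ge0}\rho_j-\pi/(2k), & s_{w_j}&=1+s_0+\rho_0-\rho_j,\\
s_h&=1+2\textstyle\sum_{j\ge1} s_{w_j}-\rho_0, & s_{z_j}&=1+s_h-s_{w_j},\\
s_\infty&=\bar\pi-\pi .
\end{aligned}\tag{4}$$

Here $\Lambda$ is large and $\bar\pi>2k\big(1+\Lambda(k+1)(2k+2)\big)$.

**Lemma 1** *For $\Lambda$ large enough, these data are regular and $\mathcal D=\{(-d,v):v\gg0\}$. Let $q\in\mathcal D$.*

*(i) If $d<\sum v_j$, the activity vector is unique and has $h=0$, $z=0$.*

*(ii) If $d\ge\sum v_j$, every solution has $y_0>0$, $y_\infty=0$ and $\omega=0$. After division by $d$, the activity vectors of the solutions correspond exactly to the states at $u=v/d$.*

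**Proof.** The components of $l$ are $1$, $2$, $4k+1$, $4k$ and $\bar\pi$. Each expression in (4), except $s_\infty$, is the sum of $1$, $2k$ or $2k-1$ times $s_0$ and of terms independent of $\pi$ and $\Lambda$. Hence the corn entries of $B$ are at least $-1$ and, for large $\Lambda$, the resource entries of $B$ and $A+B$ are nonnegative. This gives (H$_1$) and shows that $v\gg0$ on $\mathcal D$. Taking $y$ concentrated on method $\infty$ shows that every $q$ with $v\gg0$ belongs to $\mathcal D$.

At feasible prices, (4) gives $s_{w_j}+\rho_j>0$ and $s_{w_j}+s_{z_j}>0$. It also gives

$$\rho_0+s_h=1+2\sum s_{w_j},\qquad \rho_j\ge\rho_0-s_{w_j},\qquad s_{z_i}\ge s_h-s_{w_i}.$$

The sum of any rent and any one of $s_h,s_{z_1},\dots,s_{z_k}$ is therefore at least one. Thus:

$$\text{if some rent vanishes, then } s_h>0\text{ and all }s_{z_i}>0.\tag{5}$$

Consider a solution at $q\in\mathcal D$. If $Y=0$, all resources are in surplus. Then $\rho=0$ and $\pi\le2k<\bar\pi$, so $y_\infty=0$ and $d\le0$. Conversely, $y=0$, $p=0$ is a solution when $d\le0$.

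If $Y>0$, divide all quantities by $Y$ and put $u=v/Y$. There are two cases.

*Case I: no resource is in surplus.* By (3), $h=1-\sum u_j$ and the equalities in (2) hold. Since $s_{w_j}+s_{z_j}>0$, we have $w_jz_j=0$, so $z$ is a state at $u$.

*Case II: some resource is in surplus.* By (5), $h=0$ and $z=0$. Since $s_{w_j}+\rho_j>0$, we have $w_j\omega_j=0$, and (3) gives

$$w_j=\varepsilon\max(0,c_j-u_j),\qquad \omega_0=u_0-1+\sum_{j\ge1}\min(u_j,c_j).\tag{6}$$

If $\omega_j>0$ for some $j\ge1$, then $u_j>c_j\ge2$. So $\omega_0>0$ in any event. Moreover, the expression for $\omega_0$ in (6) is positive if and only if $\sum u_j>1$.

In both cases $y_0>0$ by the choice of $R$, hence $s_0=0$. Every rent is then at most $2k+2$:

- In Case II, $\rho_0=0$ and $\rho_j\le1$.
- In Case I with $h>0$, we have $s_h=0$, hence $s_{w_j}\le1$, $\rho_0\le2k+1$ and $\rho_j\le2k+2$.
- In Case I with $h=0$, (N$_1$) gives $z=0$ and $w\gg0$, hence $s_{w_j}=0$, $\rho_0\le1$ and $\rho_j\le2$.

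It follows that $0<\pi<\bar\pi$, so $y_\infty=0$ and $Y=d$.

Conversely, these quantities are supported by prices. For a state, take $s_0=s_h=0$, with $s_{w_j}=1$ if $z_j>0$ and $s_{w_j}=0$ otherwise. For (6), take $s_0=\rho_0=0$, with $\rho_j=1$ if $w_j>0$ and $\rho_j=0$ otherwise. This proves (i) and (ii).

It remains to check (H$_2$). If $Y=0$, the tight rows are the $k+1$ rents and at most one of $\pi$ and $s_0$, and their independence is clear. If $Y>0$, (5) shows that the tight rows are contained in a set of one of the following types:

- $s_0$, $\rho_0$, and one of $\rho_j,s_{w_j}$ for each $j\ge1$;
- $s_0$, $s_h$, and one of $s_{z_j},s_{w_j}$ for each $j\ge1$.

Each such set has $n$ elements. By (4) its equations determine the prices, so its rows in $\bar B$ are independent. Suppose that the whole set is tight, and consider a solution of $\bar A^T\bar y=0$ supported by it. The corn equation gives $Y=0$. For the first type, (3) gives $\omega_j=w_j/\varepsilon$ for $j\ge1$, so both vanish, and then $\omega_0=y_0=0$. For the second type, the sum of the resource equations gives $h=0$, and then $w=(I_k-\partial\varphi/\partial z)z$. Condition (N$_3$) applies to $T=\{j:s_{z_j}=0\}$ and gives $z=w=0$, hence $y_0=0$. ∎

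For any rate of profit $\bar r>0$, a large $\Lambda$ makes the inputs $(A+B)/\bar r$ and the outputs $A+(A+B)/\bar r$ nonnegative. The data then describe a joint production economy in the sense of Bidard (2012, Section 6).

## 4 The network of a puzzle

A *puzzle* has $N$ bits and $K\ge1$ moves. It is given by two distinct configurations $\beta^0,\beta^1\in\{0,1\}^N$ and a table $\Theta(\kappa,i)\in\{0,1,\text{keep},\text{free}\}$. Move $\kappa$ may lead from $\beta$ to $\beta'$ if, for every $i$:

- $\beta_i=\beta'_i=\Theta(\kappa,i)$ when that entry is $0$ or $1$;
- $\beta_i=\beta'_i$ when that entry is "keep".

Free bits are unrestricted. The puzzle is *solvable* if a sequence of moves leads from $\beta^0$ to $\beta^1$. By adding idle bits, which are kept by every move and equal to $0$ in $\beta^0$ and $\beta^1$, we assume that $N$ is odd and that bits $1$ and $N$ are idle.

Puzzles are described succinctly. The numbers $N$ and $K$ are written in binary, and Boolean circuits compute the entries of $\Theta$, $\beta^0$ and $\beta^1$ from their indices. The *size* of a puzzle is the total number of these digits and gates.

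Put $E=2K+2$ and $X=4N+6$. We define a finite set $S\subset\mathbb Z^4$ with coordinates $(a,b,\sigma,x)$, where $x$ is called the height. It is the union of posts and ladders.

For $0\le i\le N$, the *post* $P_i$ consists of the points $(a_i,0,0,x)$ with $4i\le x\le4i+6$. Here $a_i=0$ for even $i$ and $a_i=E$ for odd $i$.

For $1\le i\le N$, the *ladder* $L_i$ lies in $\sigma=(-1)^i$ and consists of two rails and some rungs. For $e\in\{0,1\}$, *rail* $e$ has height $4i+2e$ and contains the following pairs $(a,b)$:

- $(a,0)$ for $2\le a\le E-2$;
- $(1,0)$ if $e=\beta^0_i$, and $(E-1,0)$ if $e=\beta^1_i$;
- the *tooth* $(2\kappa,1),(2\kappa,2)$, for each $\kappa$ such that $\Theta(\kappa,i)\ne1-e$.

There is a *rung* $(2\kappa,2,(-1)^i,4i+1)$ for each move $\kappa$ which frees bit $i$.

In the chain

$$P_0,\ L_1,\ P_1,\ L_2,\ \dots,\ L_N,\ P_N\tag{7}$$

two members which are not consecutive are at distance at least $2$. For $\xi=(a,b,\sigma,x)\in\mathbb R^4$, let

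$$\begin{aligned}
\Phi(\xi)&=\max\big(-1,\ 5-8\operatorname{dist}(\xi,S)\big),\\
F(\xi)&=\max\big(\Phi(\xi),\ \min(\sigma-\min(a,0),\,1-x),\ \min(a-E,\,1-|\sigma|,\,1+x-X)\big),\\
G(\xi)&=\min\big(|\sigma|-\min(1,a,E-a),\ X-x\big).
\end{aligned}\tag{8}$$

The curve will choose $(a,b)$, while $(\sigma,x)$ will be the unknowns. Function $G$ confines the run to a floor, a column and a ceiling. Function $F$ obliges it to climb the column along the chain (7).

A *max-circuit* is a sequence of gates. Each gate is the maximum of two affine functions of the inputs and the earlier gates, with integer coefficients and a rational constant term. Minima and absolute values are obtained in the obvious way.

**Lemma 2** *Function $F$ has a max-circuit whose number of gates is linear in the size of the puzzle. It can be constructed in polynomial time.*

**Proof.** It suffices to treat $\Phi$. Membership in $S$ is decided by a Boolean circuit of linear size. Split $S$ into sixteen parts according to the parities of the coordinates. Since $\Phi$ is the maximum of the functions attached to these parts, we may assume, after a translation, that $S\subseteq H^4$ with $H=\{0,2,\dots,2^{\mu+1}-2\}$ and $\mu=O(\log(E+X))$.

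For a real number $\alpha$, put $\alpha_\mu=\alpha$ and, for $i=\mu,\dots,1$,

$$\theta_i=\min\big(1,\max(0,\,2(\alpha_i-2^i)+5/2)\big),\qquad\alpha_{i-1}=\alpha_i-2^i\theta_i .$$

If $\alpha$ is within $3/4$ of a point of $H$, the $\theta_i$ are the binary digits of that point. Apply this to the four coordinates, and simulate the Boolean circuit by $\min$, $\max$ and $\theta\mapsto1-\theta$. Let $\chi(\xi)$ be the output.

We have $H-(2^\mu-1)=\{\pm2^{\mu-1}\pm\dots\pm1\}$. So the distance from any real $\alpha$ to $H$ is obtained by starting from $\alpha-(2^\mu-1)$, applying $\alpha\mapsto|\alpha|-2^i$ for $i=\mu-1,\dots,0$, and taking the absolute value. This gives $\Delta(\xi)=\operatorname{dist}(\xi,H^4)$ with $O(\mu)$ gates. Finally,

$$\Phi=\max\big(-1,\min(5-8\Delta,\ 6\chi-1)\big).$$

Indeed, both sides equal $-1$ if $\Delta\ge3/4$. Otherwise exactly one point of $H^4$ is within $3/4$ of $\xi$, and $\chi$ tells whether it belongs to $S$. ∎

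We now define the network. Let $C=6E+36$ and $\delta=1/(1000X)$. The first three variables give the inputs

$$a=C(4h-3),\quad b=C(z_1/\varepsilon-3h+2)-1,\quad \sigma=z_2-3,\quad x=z_3 .$$

Take separate circuits for $F$, for $\min(\sigma,3)$ and for $G$, the last one with the four gates displayed in (8). Attach one more variable $z_j$ to each gate. Proceeding in order, write the gate as $\max(f_j,f'_j)$, where $f_j\le f'_j$ at $(h,z)=(0,0)$. Set $\varphi_j=f_j-f'_j$, and substitute $f'_j+z_j$ for the value of the gate in all later expressions. The outputs become affine functions of $(h,z)$. In terms of these outputs, set

$$\varphi_1=3\varepsilon h,\qquad \varphi_2=z_2-F-\delta\big(x+\min(\sigma,3)\big),\qquad \varphi_3=z_3-G .$$

At $(h,z)=(0,0)$ we have $\xi=(-3C,2C-1,-3,0)$ and all gates have their exact values. There $F=1$ and $G>0$. Hence $\varphi_j(0,0)\le0$ for all $j$.

In a state, (2) gives $b=C\max(u_1,2-3h)-1$. Thus *$a$ and $b$ depend only on $u$*. It also gives gate $j$ the value $\max(f_j-\eta_j,f'_j)$. The circuits amplify these errors by a factor at most exponential in a polynomial of the size. We can therefore choose $\varepsilon<10^{-4}$, with polynomially many digits, so that all accumulated errors are below $1/1000$.

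After elimination of $z_1$ and the gates, a state at $u$ is a pair $(\sigma,x)$ such that

$$\tilde F(u,\sigma,x)\ge0\ \ [\sigma+3],\tag{9}$$

$$\min\big(|\sigma-\sigma_0(u)|-g(u),\ \tilde X(u)-x\big)\ge0\ \ [x].\tag{10}$$

The functions in (9) and (10) have the following properties.

- $|\tilde F-F|<1/100$ for $\sigma\ge-3$ and $0\le x\le X+1$.
- $\sigma_0$ and $\tilde X$ are affine in $u$, and within $10\varepsilon$ of $0$ and $X$.
- $g$ is the minimum of three affine functions of $u$, which are within $10\varepsilon$ of $1$, $a$ and $E-a$.

Formula (10) is exact. If $j_0$ is the gate which computes $|\sigma|$ in $G$, its value is $\max(\sigma-\eta_{j_0},-\sigma)=|\sigma-\sigma_0|-\sigma_0$ with $\sigma_0=\eta_{j_0}/2$, and

$$z_{j_0}-w_{j_0}=2(\sigma-\sigma_0).\tag{11}$$

The other three gates of $G$ merely shift one of their arguments by a term $\eta_j$.

By (10), every state has $0\le x\le\tilde X$ and $|\sigma-\sigma_0|\ge g$. It lies on the *floor* $x=0$, on the *ceiling* $x=\tilde X$, or on the *column* $|\sigma-\sigma_0|=g$.

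**Lemma 3** *The network satisfies (N$_1$), (N$_2$) and (N$_3$), and every state has $\sigma<2$. If $(a,b)$ is within $1/1000$ of $(E+3,0)$, there are exactly three states: one on the floor with $\sigma$ close to $0$, and two on the ceiling with $\sigma$ close to $1$ and $-1$. They can be computed in polynomial time.*

**Proof.** A state with $|\sigma|\ge2$ is not on the column. It is not on the ceiling either, where we would have $F=-1$. On the floor, $\sigma\ge2$ gives $F\ge1$, against (9). So $\sigma<2$ always, and a state with $\sigma=-3$ has $x=0$ and $w_3>0$. All four inputs are bounded, which gives (N$_2$) with a number $R$ having polynomially many digits.

If $h=0$, then $z_1=0$, $a=-3C$ and $g<0$, so the column is empty. We have $F=-1$ on the ceiling and $F=1$ on the floor, hence $z_2=z_3=0$. The gate variables then vanish one after the other, because $\varphi_j(0,0)\le0$. This is (N$_1$).

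For (N$_3$), let $\zeta$ vanish outside $T$ and satisfy $\zeta_j=(\partial\varphi_j/\partial z)\zeta$ on $T$. Then $\zeta_1=0$, so $a$ and $b$ do not vary in the direction $\zeta$. Each gate varies like one of its arguments, namely one which attains its perturbed maximum. Therefore $G$ varies by $\zeta_2$, $-\zeta_2$ or $-\zeta_3$. Since $\sigma<2$, the expression $F+\delta(x+\min(\sigma,3))$ varies by

$$(\alpha+\delta)\zeta_2+(\alpha'+\delta)\zeta_3$$

for some integers $\alpha,\alpha'$, and both coefficients are nonzero. If $2\in T$, this variation is zero. One of $\zeta_2,\zeta_3$ vanishes, whether $3\in T$ or not, hence both vanish. If $2\notin T$, then $\sigma=-3$ and $w_3>0$, so $3\notin T$ and again $\zeta_2=\zeta_3=0$. The gates now give $\zeta=0$.

Close to $(a,b)=(E+3,0)$ the column is empty and $\Phi=-1$. On the floor $F=\max(-1,\min(\sigma,1))$, and on the ceiling $F=\max(-1,\min(1-|\sigma|,1+\tilde X-X))$. Hence (9) requires $\tilde F=0$, with $\sigma$ within $1/100$ of $0$ on the floor, or of $\pm1$ on the ceiling. On each of these three intervals, the comparisons which select the active term of $F$ are decided by margins larger than $1/2$. So $\tilde F$ is affine in $\sigma$, with slope $\delta\pm1$, and it changes sign. Each interval contains exactly one state, given by a linear equation. ∎

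Lemma 1 now associates regular rational data with the puzzle. They are constructed in polynomial time, and $m+n=3k+5$ is linear in the size of the puzzle.

For $|a|<C/3$ and $-1<b\le4$, put $h=(a/C+3)/4$ and $u_1=(b+1)/C$, and share $1-h-u_1$ equally among the other components of $u$. As $2/3<h<5/6$ and $0<u_1<1/6$, this defines $u\gg0$ with the prescribed values of $a$ and $b$. We write $q[a,b]=(-1,u)$. The target is

$$q_*=q[E+3,0]+(\lambda,\lambda^2,\dots,\lambda^n).$$

The equation of a hyperplane spanned by rows of $\bar A$ becomes, at $q_*$, a nonzero polynomial in $\lambda$ whose coefficients have polynomially many digits. A sufficiently small $\lambda>0$ with polynomially many digits therefore puts $q_*$ in general position, while keeping it in $\mathcal D$ and within the range of Lemma 3. The problem has exactly three solutions at $q_*$.

## 5 Properties of the runs

Throughout this section the data are those associated with a puzzle. We put $x=0$ in case (i) of Lemma 1, so that the height is continuous along a run. The first lemma says that a run can pass from one side of the column to the other only at a value of $t$ where the whole column disappears.

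**Lemma 4** *Suppose that a run along an admissible curve has $0<x<\tilde X$ and $\sigma=\sigma_0$ at the parameter value $t$. Then $g$, evaluated along the curve, vanishes and changes sign at $t$.*

**Proof.** The state is on the column, so $g=0$. By (11), $z_{j_0}=w_{j_0}=0$. By Lemma 1, the positive components of $\bar y$ are then among $y_0$, $h$ and one of $z_j,w_j$ for each $j\ne j_0$. There are at most $n-1$ of them. By (H$_3$) and Carathéodory's theorem there are exactly $n-1$, and their rows are independent. So $q(t)$ lies in the relative interior of the wall they generate.

A small change of these components gives a solution with the same prices, which still has $0<x<\tilde X$ and $\sigma=\sigma_0$. Hence $g$ vanishes on a neighborhood of $q(t)$ in the wall. In a neighborhood of $q(t)$ in $\mathbb R^n$, only one of the three affine functions defining $g$ is active, so $d\cdot g(v/d)$ is a nonzero linear form in $q$. Its kernel is the hyperplane of the wall, which the curve crosses by (H$_3$). ∎

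*Box* $\kappa$ is the closed square of radius $3/4$ around $(2\kappa,2)$ in the $(a,b)$-plane. A point of $\mathbb R^4$ is *near* a set if its distance from that set is less than $3/4$.

**Lemma 5** *If a run along an admissible curve reaches the ceiling, then the curve enters a box and the puzzle is solvable. If the puzzle needs $r_*$ moves, the run makes at least $r_*-1$ pivots before it reaches the ceiling.*

**Proof.** For $2\le x\le X-2$, the last two terms of $F$ in (8) are at most $-1$. By (9) and (10),

$$\text{every state with }2\le x\le X-2\text{ is on the column and near }S.\tag{12}$$

Choose a sub-arc $\gamma$ of the run, before its first visit to the ceiling, on which $x$ goes from $2$ to $X-2$ and stays between these values. The values of $t$ on $\gamma$ form a compact interval $J$ on which $g\ge0$. By Lemma 4, the equality $\sigma=\sigma_0$ can hold on $\gamma$ only when $t$ is an endpoint of $J$.

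*Each ladder is scanned over the whole of $J$.* The arc $\gamma$ starts near $P_0$ and ends near $P_N$. By the separation property of (7), it passes near every ladder. Near $L_i$, the difference $\sigma-\sigma_0$ is nonzero and has the sign $(-1)^i$.

Fix $i$ with $1<i<N$, and consider the compact set of points of $\gamma$ where $(-1)^i(\sigma-\sigma_0)\le0$. None of them is near $L_i$. The set therefore splits into two disjoint compact parts, near the members of (7) before and after $L_i$ respectively. Both are nonempty, because $\gamma$ passes near $L_{i-1}$ and $L_{i+1}$. Let $\gamma_i$ be a sub-arc with one end in each part and no other point in either.

At both ends of $\gamma_i$ we have $\sigma=\sigma_0$. This arc passes near $L_i$ and is never near $L_{i\pm1}$. So it stays near $P_{i-1}\cup L_i\cup P_i$, and its ends are near the two posts. Their parameter values are endpoints of $J$. Consequently $J$ has an endpoint $t'$ with $|a|<3/4$ and an endpoint $t''$ with $|a-E|<3/4$, and every $\gamma_i$ goes from one of them to the other.

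*The interval $J$ records a solution of the puzzle.* The sets $J_\kappa$ of values $t\in J$ for which $(a,b)$ is in box $\kappa$ are compact and disjoint, and contain neither $t'$ nor $t''$. Suppose that they are not all empty. Cut $J$, at points outside these sets, into finitely many intervals, each of which meets exactly one $J_\kappa$, with different boxes for consecutive intervals. From $t'$ to $t''$, let the boxes be $\kappa_1,\dots,\kappa_r$. We assign a value of bit $i$ to each cut point, including $t'$ and $t''$.

Let $W^e$ consist of rail $e$ of $L_i$, together with the adjacent post at $a=0$ if $e=\beta^0_i$, and the adjacent post at $a=E$ if $e=\beta^1_i$. The sets $W^0$ and $W^1$ are at distance at least $2$. With the rungs, they make up $P_{i-1}\cup L_i\cup P_i$.

Consider a maximal block of consecutive intervals whose moves do not free bit $i$. Some sub-arc of $\gamma_i$ crosses that block from one end to the other without leaving it. It is never near a rung, so it stays near a single set $W^e$. When it passes over box $\kappa$, it must be near tooth $\kappa$ of rail $e$. That tooth therefore exists, which means that $\Theta(\kappa,i)\ne1-e$. If the block contains $t'$, the sub-arc is at some moment near a point of $W^e$ with $a\le1$, so $e=\beta^0_i$. Similarly $e=\beta^1_i$ if the block contains $t''$.

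Give bit $i$ the value $e$ at all cut points of the block. Distinct blocks have no cut point in common. If $t'$ or $t''$ belongs to no block, give it the value $\beta^0_i$ or $\beta^1_i$, and use $0$ at the remaining cut points. Do this for every $i$ with $1<i<N$, and keep the idle bits $1$ and $N$ at $0$. The resulting configurations lead from $\beta^0$ to $\beta^1$ by the moves $\kappa_1,\dots,\kappa_r$. Hence the puzzle is solvable and $r\ge r_*$.

If all the sets $J_\kappa$ were empty, the same argument with $J$ as a single block would give $\beta^0=\beta^1$, which is excluded.

*Each change of box costs a pivot.* The arc $\gamma_2$, suitably oriented, visits the boxes $\kappa_1,\dots,\kappa_r$ in that order. Suppose that one technique supports two of its points lying over different boxes. Normalize both solutions to $d=1$. Their convex combinations are solutions with the same prices, along which $(a,b,\sigma,x)$ varies affinely. One of them has $a$ equal to an odd integer, $b\ge5/4$ and $2\le x\le X-2$. Its distance from $S$ is at least $1$, which contradicts (12). So $\gamma_2$ contains at least $r-1$ pivots. ∎

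**Lemma 6** *If the puzzle is solvable, there is an admissible curve ending at $q_*$ whose run ends at the ceiling solution with $\sigma$ close to $1$. There is also a closed admissible curve whose run finds the three solutions at $q_*$.*

**Proof.** Take the polygonal curve which begins with the vertices

$$(1,1,\dots,1),\quad(-1,1,\dots,1),\quad q[-1,0],\quad q[2,0].$$

For each move $\kappa$ of a solution of the puzzle, it then visits $q[2\kappa,0]$, $q[2\kappa,2]$ and $q[2\kappa,0]$. It ends with $q[E-2,0]$ and $q_*$. An arbitrarily small generic displacement of the vertices other than $q_*$ makes it admissible.

The curve enters case (ii) of Lemma 1 at a single value $t_0$, where the only state is $(\sigma,x)=(-3,0)$. Being concave in $u$, the function $g$ vanishes exactly twice on $[t_0,1]$, close to $a=0$ and to $a=E$. It is positive in between and negative elsewhere. The set $\{(t,\sigma):|\sigma-\sigma_0|\le g\}$ is thus a closed disc in the interior of the rectangle $[t_0,1]\times[-3,3]$.

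Let $\Sigma$ be the set of triples $(t,\sigma,x)$ over that rectangle which satisfy (10). Its floor and its ceiling are copies of the rectangle with the interior of the disc removed, and the column joins the two holes. So $\Sigma$ is an annulus. The column has two *sides*, according to the sign of $\sigma-\sigma_0$, which meet along two vertical *edges*. After its last visit to $t_0$, the run lies in $\Sigma$.

We draw two arcs $\Gamma_+$ and $\Gamma_-$ in $\Sigma$, from the boundary of the floor to that of the ceiling. In describing them we neglect errors below $1/100$ in the coordinates. This is harmless, since $F$ has Lipschitz constant $8$ and we shall obtain $F\ge1/2$ on $\Gamma_+$ and $F=-1$ on $\Gamma_-$.

The arc $\Gamma_+$ starts at $(t_0,0,0)$ and follows $\sigma=0$ on the floor up to the edge $a=0$. For $i=1,\dots,N$, it climbs the edge of $P_{i-1}$ and then crosses side $(-1)^i$ to the edge of $P_i$. During that crossing its height is $4i+2e$, where $e$ is the value of bit $i$ at the corresponding stage of the solution of the puzzle. When a move $\kappa$ changes that value, the arc moves vertically through the rung, at the vertex $q[2\kappa,2]$. Finally it climbs $P_N$ and follows $\sigma=0$ on the ceiling up to $t=1$.

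All the teeth and rungs it needs exist, because the moves are legal. For $-1/2\le a\le E+1/2$, the arc is within $1/2$ of $S$, so $\Phi\ge1$. Elsewhere, one of the last two terms of $F$ is at least $1/2$.

The arc $\Gamma_-$ starts on the floor at $a=1$, $\sigma=-3$, and goes to the column at constant $t$. For $i=1,\dots,N$, it does the following.

- It rises on side $(-1)^i$ to height $4i-1$, at $a=1$ if $i$ is odd and at $a=E-1$ if $i$ is even.
- At that height it follows the side to the edge of $P_i$, turns round that edge, and continues on the other side until $|a-a_i|=1$.

Since $N$ is odd, it is then on the positive side, at $a=E-1$. It rises to the ceiling and goes to $\sigma=3$ at constant $t$.

This arc stays at distance at least $1$ from $S$. Height $4i-1$ is at distance at least $1$ from the heights of all members of (7) except $P_{i-1}$, and the corresponding horizontal part has $|a-a_{i-1}|\ge1$. The other parts have $a=1$ or $a=E-1$, which keeps them away from the posts. They are at distance at least $2$ from the ladders of the opposite side, and their heights differ by at least $1$ from those of the ladders of their own side. So $\Phi=-1$ on $\Gamma_-$.

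The second term of $F$ is at most $-1$, because $\sigma\le-1$ and $a=1$ until the end of the first rise, and $x\ge3$ afterwards. The third term is at most $-1$, because $x\le X-7$ before the last rise, and $a=E-1$ from then on. Thus $F=-1$ on $\Gamma_-$.

The two arcs are disjoint. By (9) they contain no state, since $\tilde F<0$ on $\Gamma_-$, while $\tilde F>0$ and $\sigma>-3$ on $\Gamma_+$. They cut the annulus into two discs. Orient both boundary rectangles counterclockwise in the $(t,\sigma)$-plane. One of the discs meets each rectangle in the part which goes from $\Gamma_+$ to $\Gamma_-$. On the floor, that part contains the initial state $(t,\sigma)=(t_0,-3)$ and no point with $t=1$. On the ceiling, it contains the solution at $t=1$ with $\sigma$ close to $1$, and not the other one. The run stays in that disc and ends at $t=1$, which proves the first assertion.

Take a second admissible curve with the same first two vertices, which then passes close to $q[-1,4]$ and $q[E+3,4]$ and ends at $q_*$. It enters no box, so its run ends at the floor solution by Lemma 5. Follow the first curve and then the second one backwards. The run of this closed curve joins the unique solutions at its two ends. It therefore begins with the first run and ends with the reverse of the second. It crosses the parameter value of the junction an odd number of times, at distinct solutions. As it finds two solutions there, it finds all three. ∎

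## 6 Length of the runs and complexity

**Theorem 1** *For every $\nu\ge1$ there are regular rational data with $m+n=O(\nu)$, and a rational vector $q_*\in\mathcal D$ in general position, with the following properties.*

*(i) The coefficients have a number of digits polynomial in $\nu$, and there are exactly three solutions at $q_*$.*

*(ii) The run along some closed admissible curve finds all three.*

*(iii) For two of these solutions, every run along an admissible curve makes at least $2^{2^\nu}$ pivots before finding either of them.*

**Proof.** Use the Chinese rings with $N'=2^\nu+1$ bits. Move $\kappa$ frees bit $\kappa$, requires bit $\kappa-1$ to be $1$ if $\kappa>1$, requires all earlier bits to be $0$, and keeps the later ones. Take $\beta^0=(0,\dots,0)$ and $\beta^1=(0,\dots,0,1)$.

Let $f(N')$ be the least number of moves. Before the last bit first changes, the other bits must solve the puzzle with $N'-1$ rings. After its last change, they must solve it backwards. The moves are reversible, so this is also sufficient. Hence $f(N')=2f(N'-1)+1$ and $f(N')=2^{N'}-1$.

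The table only involves comparisons of integers with $O(\nu)$ digits. After the addition of two idle bits, the puzzle has size $O(\nu)$. Section 4 gives (i), and Lemma 6 gives (ii). Lemma 5 gives (iii) for the two ceiling solutions, since $2^{N'}-2\ge2^{2^\nu}$. ∎

**Corollary 1** *In these examples, an admissible polygonal curve which finds one of the two ceiling solutions has at least $2^{2^\nu-O(\nu)}$ segments.*

**Proof.** There are at most $2^{m+n}$ pivots per segment. ∎

The double exponential cannot be replaced by a faster growth.

**Theorem 2** *Let the data be regular and $q_*\in\mathcal D$ be in general position. For any admissible curve, there is an admissible polygonal curve whose run finds at least the same solutions at $q_*$ and makes at most $2^{2^{O(m+n)}}$ pivots. If the first curve ends at $q_*$, the two runs can be given the same end.*

**Proof.** Put $V=2^{m+n}$. The rows of $\bar A$ span at most $V$ hyperplanes, which divide $\mathcal D$ into at most $(V+1)^n$ open convex *chambers*. Two chambers are *adjacent* if exactly one of these hyperplanes separates them. The techniques which support a solution are the same throughout a chamber.

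We first replace the curve by a polygonal one. Around a point where it meets a wall, take a ball in $\mathcal D$ which meets only the walls through that point, and no cone generated by $n-2$ rows. If the cone of a technique meets that ball, it contains either the whole ball or the half on one side of a wall. The pairing of techniques at a wall is determined by its $n-1$ rows. Replacing a short piece of the curve around that point by its chord therefore leaves the connections between solutions unchanged, since both cross each of these walls once.

The remaining pieces avoid the closed union of the walls. They can be replaced by nearby polygonal lines which also avoid it, keeping one passage through $q_*$ for each solution found. After a small displacement of the vertices other than $q_*$, the hyperplanes are crossed one at a time. The succession of techniques in the run then depends only on the sequence of chambers.

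Conversely, consider a sequence of adjacent chambers which starts in the positive orthant. Choose one vertex in each chamber, and choose $q_*$ whenever its chamber occurs. Each segment meets exactly one of the hyperplanes. As $\bar A$ has rank $n$, a cone generated by $n-2$ rows lies in at least two of them. So this polygonal curve is admissible, and it suffices to consider curves of this form.

The *summary* of such a sequence consists of:

- its last chamber;
- the way in which the arcs over the curve pair off the initial solution and the solutions at the last vertex;
- for each of these arcs, the set of solutions at $q_*$ through which it passes.

The summary determines the end of the run and the solutions it finds. When a chamber is appended, the new summary depends only on that chamber and the old summary: one extends the arcs over the new segment and discards the closed loops. The number of summaries is at most

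$$(V+1)^n\big((V+1)2^V\big)^{V+1}=2^{2^{O(m+n)}}.$$

If two initial parts of a sequence have the same summary, the portion between them can be deleted without changing the final summary. So this number bounds the number of segments needed, and there are at most $V$ pivots per segment. ∎

**Theorem 3** *Given regular rational data and a rational vector $q_*\in\mathcal D$ in general position, each of the following questions is EXPSPACE-complete.*

*(i) Is a given solution at $q_*$ found along some admissible curve?*

*(ii) Is a given solution the end of the run along some admissible curve ending at $q_*$?*

*(iii) Does some admissible curve find all the solutions at $q_*$?*

*They remain EXPSPACE-hard when there are exactly three solutions at $q_*$, all listed in the input.*

**Proof.** A nondeterministic machine can guess the successive chambers in the proof of Theorem 2 and store only the current summary. Chambers are represented by sign vectors. Their nonemptiness, their techniques and the pivots across a wall are determined by enumerating sets of rows and solving linear programs of exponential size. This uses exponential space, and nondeterminism is removed by squaring the space (Savitch, 1970).

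By Lemmas 5 and 6, the three questions have a positive answer for the data of a puzzle if and only if that puzzle is solvable. In (i) and (ii), the given solution is the ceiling solution with $\sigma$ close to $1$. The data and the three solutions are computed in polynomial time. It remains to show that solvability is EXPSPACE-hard.

Consider a deterministic one-tape machine using exponentially many cells. We may assume that its head moves at every step, and that it has a single accepting configuration, which has no successor and differs from the initial one. Encode each cell by a fixed number of bits, with the control state included in the scanned cell. A step replaces the content $\alpha$ of two adjacent cells by a content $\alpha'$, both containing the head.

For each position and each such replacement, add a flag bit and three moves.

- The first frees the flag, and requires the other flags to be $0$ and the two cells to contain $\alpha$.
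- The second does the same with $\alpha'$.
- The third requires the flag to be $1$ and frees the two cells.

All other bits are kept. Let $\beta^0$ and $\beta^1$ be the initial and accepting configurations, with all flags at $0$. The entries of this puzzle are computable in polynomial time from their binary indices, so its circuits can be constructed in polynomial time.

At most one flag is raised at any time. Between two successive moments at which all flags are $0$, the tape is unchanged or undergoes one step of the machine, forwards or backwards. Every forward step can be performed in this way. Because the machine is deterministic, the property of leading to the accepting configuration is preserved by steps in both directions. Hence the puzzle is solvable if and only if the machine accepts. ∎

**Corollary 2** *No algorithm working in polynomial space decides, for all regular rational data and all rational targets in general position, whether a given solution is found along some admissible curve.*

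**Proof.** By the space hierarchy theorem, PSPACE is strictly contained in EXPSPACE. ∎

## 7 Precursors

The algorithm, the domain and the question come from Bidard (2012), who builds on Lemke (1965) and on the existence theorem of Dantzig and Manne (1974). Solutions which escape complementary pivoting have long been known. Shapley (1974) reports an example by Wilson for bimatrix games, and Adler, Cottle and Pang (2016) discuss such solutions for Lemke's method.

Murty (1978) showed that complementary pivoting may take exponentially many steps. Savani and von Stengel (2006) obtained exponential lengths for every initial choice in the Lemke-Howson algorithm. The closest complexity results are those of Goldberg, Papadimitriou and Savani (2013). They proved that it is PSPACE-complete to compute the outcome of several homotopy methods, or any outcome of the Lemke-Howson algorithm. In these settings the homotopy is fixed by a short initial choice, so the path has at most exponential length and can be followed in polynomial space. Theorems 1 and 3 go one exponential further because they concern all curves in $\mathcal D$.

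For exchange economies without sign restrictions on endowments, Balasko (2012) proved that any two equilibria are joined by a path with at most two critical equilibria. Loi and Matta (2026) construct exchange economies in which a loop of endowments permutes regular equilibria. In both papers the parameter curve is traversed once. Our bounds rest on the repeated traversals imposed by U-turns.

Several tools are borrowed.

- The simulation of gates by equilibrium conditions goes back to Daskalakis, Goldberg and Papadimitriou (2009). Lemma 2 is a variant of the continuous interpolation of Boolean circuits in Goldberg, Papadimitriou and Savani (2013).
- Checking one word by many small automata is the idea of Kozen (1977). It was adapted to words which may be retraced by Birget, Margolis, Meakin and Weil (2000).
- The harmlessness of backward steps in a deterministic computation appears in Lewis and Papadimitriou (1982).
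- The summaries of Theorem 2 adapt Shepherdson's (1959) treatment of two-way automata.
- The Chinese rings, and the gain of one exponential through succinct descriptions, are classical.

What is specific here is the economy of Lemma 1, which gives control over all curves in $\mathcal D$, and the column, which forces all the checks to bear on the same piece of curve.

## 8 Conclusion

The freedom to choose the curve lets the Ricardo-Lemke algorithm find solutions which no segment finds. Under hypotheses (H$_1$) to (H$_3$), the worst-case cost of finding them is doubly exponential, and recognizing them is EXPSPACE-complete. Both statements hold for problems with only three solutions at the target, each of them easy to compute directly. In particular, no condition on the signs of determinants which can be tested in polynomial space characterizes the reachable solutions.

The examples use joint production, many walls in a common hyperplane, and curves along which endowments both rise and fall. It remains to determine the complexity of reachability when demand can only increase along the curve, which is the case Ricardo had in mind.
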